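# How many facial reduction steps do weakly infeasible Lasserre relaxations need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki proved that an infeasible Lasserre relaxation of order $r$ is weakly infeasible when the objective has degree less than $2r$. Equivalently, at least one facial reduction step must precede a Farkas-type proof of its infeasibility. We determine the worst-case order of growth of the number of steps. For a fixed polynomial optimization problem in $n\ge2$ variables whose relaxations are all infeasible, $O(r^{n-1})$ steps suffice, with a constant depending on the problem. The general bound for semidefinite programs of this size is $O(r^n)$. For every $n\ge 2$, the exponent $n-1$ is attained by a problem whose feasible region is compact and has nonempty interior.

**Key words:** Semidefinite programming, weak infeasibility, facial reduction, singularity degree, quadratic module.

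## 1. Introduction

An infeasible semidefinite program (SDP) is *strongly infeasible* if it has a dual improving ray, and *weakly infeasible* otherwise. In the second case infeasibility can still be proved by facial reduction [2, 9, 10, 21], which shrinks the semidefinite cone until an improving ray appears. The least number of steps is the analogue of Sturm's singularity degree [19], and it measures how weak the infeasibility is.

Consider a polynomial optimization problem (POP) in $n$ variables with objective $f$. Let $k_r$ be this number of steps for its Lasserre relaxation [7] of order $r$, assumed infeasible. Waki's theorem [20, Theorem 3.1] says that $k_r\ge1$ if $\deg(f)<2r$. Permenter and Parrilo [14] applied facial reduction numerically to his instances. Pataki and Touzov [13] found an echelon form for all weakly infeasible SDPs and exhibited it for the Motzkin polynomial. The general upper bounds in terms of the matrix size or the number of equations, as in [9], give $k_r=O(r^n)$. Hu [4, 5] obtained sharp bounds on the singularity degree in a different regime, namely first-level relaxations of binary programs with a growing number of variables.

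Our contribution is the exact worst-case exponent of $r$. If $n\ge2$ and all relaxations of a fixed POP are infeasible, then
$$k_r=O(r^{n-1}).$$
No compactness, regularity or genericity is assumed. Conversely, for every $n\ge2$ there is such a POP in exactly $n$ variables with $k_r\ge cr^{n-1}$ for some $c>0$. Like Waki's example, it has a compact feasible region with nonempty interior.

The upper bound adapts several ideas from real algebra. These are stability of quadratic modules [12], the valuation-theoretic analysis of semiorderings by Jacobi and Prestel [6], the description of bounded polynomials by divisors at infinity [15], and Wörmann's boundedness argument [1], developed further in [18].

Section 2 defines $k_r$. Section 3 states the main theorem and proves the upper bound. Section 4 constructs the extremal POPs, and Section 5 discusses the result. Two lemmas are proved in the appendices.

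### 1.1. Notation and symbols

We write $\mathbb R_r[x]$ for the polynomials of degree at most $r$ in $x=(x_1,\dots,x_n)$, and $\Sigma$ for the sums of squares. The vectors $e_i$ are the standard unit vectors, and $|\cdot|$ is the Euclidean norm. A *quadratic module* of a ring is a subset that contains $1$ and is closed under addition and under multiplication by squares.

## 2. Preliminaries

Let $f\in\mathbb R[x]$, let $f_1,\dots,f_m\in\mathbb R[x]$ be nonzero, and put $f_0=1$. We consider
$$\inf\{f(x)\mid f_1(x)\ge0,\dots,f_m(x)\ge0\}.\tag{1}$$
Let $\bar r$ be the least integer such that $f$ and all $f_j$ have degree at most $2\bar r$. For $r\ge\bar r$ put $r_j=r-\lceil\deg(f_j)/2\rceil$. Let $M=\{\sum_{j=0}^m\sigma_jf_j\mid\sigma_j\in\Sigma\}$, and let $M_r$ be the subset obtained by requiring $\deg(\sigma_j)\le2r_j$. The relaxation of order $r$ is
$$\sup\{\rho\mid f-\rho\in M_r\}.\tag{2}$$
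It is an SDP in the Gram matrices of the $\sigma_j$. All relaxations are infeasible exactly when
$$f-\rho\notin M\quad\text{for all }\rho\in\mathbb R.\tag{3}$$

A face of the cone of Gram matrices corresponds to a tuple $V=(V_0,\dots,V_m)$ of subspaces $V_j\subseteq\mathbb R_{r_j}[x]$. On this face, $\sigma_j$ is a sum of squares of elements of $V_j$. We call a linear functional $L$ on $\mathbb R_{2r}[x]$ *admissible* for $V$ if
$$L(1)=0,\qquad L(f)\le0,\qquad L(p^2f_j)\ge0\quad(p\in V_j,\ 0\le j\le m).$$
If $L(f)<0$, then $L$ is an *improving ray* for $V$. If $L(f)=0$, then $L$ defines a *facial reduction step*, which replaces each $V_j$ by its subspace $\{p\in V_j\mid L(p^2f_j)=0\}$.

Suppose that (2) is infeasible. We define $k_r$ as the least number of steps leading from $(\mathbb R_{r_j}[x])_j$ to a tuple with an improving ray. Thus (2) is weakly infeasible if and only if $k_r\ge1$. The following standard fact, with $W=\mathbb R$, gives $k_r\le\sum_j\dim\mathbb R_{r_j}[x]=O(r^n)$.

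**Lemma 2.1.** *Let $W\subseteq\mathbb R_{2r}[x]$ be a subspace with $1\in W$ and $(f+W)\cap M_r=\emptyset$. Every tuple $V$ has an admissible functional that vanishes on $W$ and either is an improving ray or strictly shrinks some $V_j$.*

*Proof.* The convex cone $\mathcal C$ generated by the $p^2f_j$ with $p\in V_j$ is disjoint from $f+W$. Disjoint nonempty convex sets in finite dimension can be properly separated [17, Theorem 11.3]. This gives $L$ with $L(W)=0$, $L\ge0$ on $\mathcal C$ and $L(f)\le0$, such that $L$ does not vanish on all of $\mathcal C\cup\{f\}$. □

**Lemma 2.2.** (Waki [20, Lemma 3.2]) *Let $s\ge1$. If $L(1)=0$ and $L(p^2)\ge0$ for all $p\in\mathbb R_s[x]$, then $L$ vanishes on $\mathbb R_{2s-1}[x]$.*

Waki's argument can be iterated. After $k<r$ steps, $V_0$ still contains $\mathbb R_{r-k}[x]$, so every admissible functional vanishes on $\mathbb R_{2(r-k)-1}[x]$. Hence
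$$k_r\ge r-\lfloor\deg(f)/2\rfloor.\tag{4}$$

## 3. The number of facial reduction steps

**Theorem 3.1.** *Let $n\ge2$.*

(i) *For every POP (1) in $n$ variables satisfying (3), there is a constant $C$ such that $k_r\le Cr^{n-1}$ for all $r\ge\bar r$.*

(ii) *There are a POP in $n$ variables satisfying (3) and a constant $c>0$ such that $k_r\ge cr^{n-1}$ for all $r\ge\bar r$. Its data are rational, and its feasible region is compact with nonempty interior.*

Part (ii) is proved in Section 4. For part (i) we need two lemmas.

Let $v:\mathbb R(x)\to\mathbb Z\cup\{\infty\}$ be a valuation that is trivial on $\mathbb R$. We call $v$ *stable* if
$$v\Big(\sum_k p_k^2f_{j(k)}\Big)=\min_k v\big(p_k^2f_{j(k)}\big)$$
for all finite families of polynomials $p_k$ and indices $j(k)\in\{0,\dots,m\}$.

**Lemma 3.2.** *Let $v$ be stable and put $s_v=\min\{v(f),0\}$. Starting from any tuple, $O(r)$ steps suffice to achieve $v(p^2f_j)\ge s_v$ for all $j$ and all $p\in V_j$.*

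*Proof.* Put $E_s=\{g\in\mathbb R_{2r}[x]\mid v(g)\ge s\}$. This is all of $\mathbb R_{2r}[x]$ for $s=2r\min\{0,v(x_1),\dots,v(x_n)\}$. Suppose that all $p^2f_j$ with $p\in V_j$ lie in $E_s$, where $s<s_v$. It suffices to replace $s$ by $s+1$ in at most one step.

Let $V_j'=\{p\in V_j\mid p^2f_j\in E_{s+1}\}$. This is a subspace, and the class of $p^2f_j$ in $E_s/E_{s+1}$ depends only on $p$ modulo $V'_j$. Let $j$ vary and let $p$ range over the unit sphere of a complement of $V_j'$. The resulting classes form a compact set, whose convex hull omits $0$ by stability. So some functional on $E_s/E_{s+1}$ is positive on this set.

Lift this functional to $E_s$ and extend it to $\mathbb R_{2r}[x]$. It vanishes at $1,f\in E_{s+1}$, and it defines a step that replaces each $V_j$ by $V_j'$. □

Let
$$H=\{g\in\mathbb R[x]\mid N+g,\ N-g\in M\text{ for some }N\in\mathbb N\}.$$
This is a linear space containing $1$. The next lemma says that, once finitely many stable valuations have been used, all but $O(r^{n-1})$ of the remaining dimensions contribute only elements of $H$. Its proof is in Appendix A.

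**Lemma 3.3.** *There are a finite set $\mathcal V$ of stable valuations and a subspace $\mathcal J\subseteq\mathbb R[x]$ with the following properties.*

(a) *We have $p^2f_j\in H$ for all $p\in\mathcal J$ and all $j$.*

(b) *For each fixed $b\in\mathbb N$, the spaces $T_r=\{p\in\mathbb R_r[x]\mid v(p)\ge-b\text{ for all }v\in\mathcal V\}$ satisfy $\dim T_r/(T_r\cap\mathcal J)=O(r^{n-1})$.*

*Proof of Theorem 3.1 (i).* Apply Lemma 3.2 to each $v\in\mathcal V$ in turn. After $O(r)$ steps we have $V_j\subseteq T_r$ for all $j$, with $b$ independent of $r$.

Put $W=H\cap\mathbb R_{2r}[x]$. If $f+g\in M$ with $g\in H$, then $f+N\in M$ for some $N$, contrary to (3). So we may apply Lemma 2.1 with this $W$ until an improving ray appears.

Each of these steps decreases $\sum_j\dim V_j$. None removes an element $p\in V_j\cap\mathcal J$, because $p^2f_j\in W$. Their number is therefore at most
$$\sum_j\dim V_j/(V_j\cap\mathcal J)\le(m+1)\dim T_r/(T_r\cap\mathcal J)=O(r^{n-1}).\qquad\square$$

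Combining this with (4) settles the order of growth for every problem in the plane.

**Corollary 3.4.** *Every POP in two variables satisfying (3) has $k_r=\Theta(r)$.*

Sturm's argument [19] turns the theorem into a bound on approximate solutions. For a tuple $X$ of Gram matrices, write $\mathcal A(X)=\sum_j\sigma_jf_j$.

**Corollary 3.5.** *In the setting of Theorem 3.1 (i), for each $r\ge\bar r$ there is $c_r>0$ with the following property. If $X$ is positive semidefinite and $\|\mathcal A(X)+\rho-f\|\le\epsilon\le1$ for some $\rho$, then*
$$1+\|X\|\ge c_r\,\epsilon^{-2^{-Cr^{n-1}}}.$$

*Proof.* Put $k=k_r$, $R=1+\|X\|$, $Y=X/R$ and $\delta=\epsilon/R$. Let $L_1,\dots,L_k$ be a shortest sequence of steps, $F_0\supseteq\dots\supseteq F_k$ its faces, and $L_{k+1}$ the final ray.

We claim that $\operatorname{dist}(Y,F_i)=O(\delta^{2^{-i}})$. Suppose this holds for $i-1$, and let $Y'\in F_{i-1}$ be nearest to $Y$. Then $L_i(\mathcal A(Y'))=O(\delta^{2^{1-i}})$. This bounds the diagonal blocks of $Y'$ removed by step $i$. Since $Y'$ is bounded and positive semidefinite, the adjacent off-diagonal blocks are $O(\delta^{2^{-i}})$, which proves the claim.

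Applying $L_{k+1}$ now gives $1/R=O(\delta^{2^{-k}})=O(\epsilon^{2^{-k}})$. □

## 4. Problems attaining the bound

For $n=2$, take Waki's POP [20, Example 3.4]:
$$\inf\{-x_1-x_2\mid x_1-\tfrac12\ge0,\ x_2-\tfrac12\ge0,\ \tfrac12-x_1x_2\ge0\}.$$
He shows that it satisfies (3), and (4) gives $k_r\ge r$.

From now on let $n\ge3$, $q=n-2$ and $t=(t_0,\dots,t_q)$. We build a chain of relations that forces the monomials in these $n-1$ variables to be removed one at a time. We then encode the chain in a single POP with $n$ variables.

### 4.1. A chain of monomials

For $\beta\in\mathbb N^q$ and $0\le a\le\beta_1$, put
$$[\beta,a]=t_0^a\,t_1^{\beta_1-a}\,t_2^{\beta_2}\cdots t_q^{\beta_q}.$$
We call $\beta$ the *row* and $a$ the *position* of this monomial. Both add under multiplication. Order the rows by total degree and then lexicographically. Order the monomials by row and then by position. This is a monomial order.

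A row is *long* if $\beta_1\ge1$. For a long row $\beta$, let $\beta^+$ be the next long row, and define
$$P_\beta=[\beta,\beta_1]^2-[\beta,0][\beta^+,0],\qquad Q_\beta=[\beta^+,0]^2-[\beta,\beta_1][\beta^+,1].$$
Let $Z$ be the linear span of $t_1^2$ and all $P_\beta,Q_\beta$. List the monomials in long rows as $\mu_1<\mu_2<\cdots$, so that $\mu_1=t_1$ and $\mu_2=t_0$.

**Lemma 4.1.** (a) *For each $i\ge2$ there is $i'<i$ such that $\mu_i^2-\mu_{i'}\mu_{i+1}$ is zero or one of the $P_\beta,Q_\beta$.*

(b) *If $\lambda\in\mathbb R$ and $\sigma\in\lambda t_0t_1+Z$ is a sum of squares in $\mathbb R[t]$, then $\lambda=0$.*

*Proof.* (a) In the interior of a row we have $\mu_i^2=\mu_{i-1}\mu_{i+1}$. At the end of row $\beta$ use $P_\beta$, and at the start of row $\beta^+$ use $Q_\beta$.

(b) Write $\sigma=ct_1^2+\lambda t_0t_1+\sum_\beta(a_\beta P_\beta+b_\beta Q_\beta)$. Since $2\beta<\beta+\beta^+<2\beta^+$, comparing rows and positions shows that all monomials in this expression are distinct. Recall that the leading monomial of $\sum_k p_k^2$ is the square of the largest monomial occurring in the $p_k$.

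Suppose that $(a_\beta,b_\beta)\neq(0,0)$ for some $\beta$, and take the largest such $\beta$. If $b_\beta=0$, the leading monomial of $\sigma$ lies in row $\beta+\beta^+$. Then $(\beta+\beta^+)/2$ is a long row strictly between $\beta$ and $\beta^+$, which is impossible.

If $b_\beta\ne0$, the leading monomial is $[\beta^+,0]^2$. The monomial $[\beta+\beta^+,\beta_1+1]$ occurs in $\sigma$, so it is a product of two monomials not exceeding $[\beta^+,0]$. Their rows are either $\beta$ and $\beta^+$, or both lie strictly between these. In the first case the product has position at most $\beta_1$. In the second case neither row is long, and the product has position $0$. Both cases are contradictory.

Thus $\sigma=ct_1^2+\lambda t_0t_1$, and nonnegativity forces $\lambda=0$. □

A *frame* is a possibly empty tuple $u$ of squarefree monomials in $t$, each of degree one or two, in pairwise disjoint sets of variables. We shall use the following fact:
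$$\text{a polynomial bounded on }\Omega=\{t\mid |u(t)|\le1\}\text{ belongs to }\mathbb R[u].\tag{5}$$
Indeed, $\Omega$ is invariant under scaling any variable absent from $u$, and under $(t_a,t_b)\mapsto(st_a,t_b/s)$ when $t_at_b$ belongs to $u$. Along each such orbit the polynomial is a bounded Laurent polynomial in the scaling parameter, hence constant. As $\Omega$ has interior points, each of its monomials is invariant, and (5) follows.

The space $Z$ has a finite description in terms of frames. The proof is in Appendix B.

**Lemma 4.2.** *There are frames $u^1=t$, $u^2=\emptyset$, $u^3,\dots,u^I$, a matrix $A\in\mathbb Z[t]^{J\times I}$ and an integer $c_0\ge1$ such that the system*
$$A\varphi=0,\qquad\varphi_i\in\mathbb R[u^i]\quad(1\le i\le I)\tag{6}$$
*has the following properties.*

(a) *Every solution satisfies $\varphi_1\in\varphi_2t_0t_1+Z$.*

(b) *Each of the pairs $(t_0t_1,1)$, $(t_1^2,0)$, $(P_\beta,0)$, $(Q_\beta,0)$ equals $(\varphi_1,\varphi_2)$ for a solution with $\deg(\varphi_i)\le c_0\deg(\varphi_1)$ for all $i$.*

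### 4.2. The polynomial optimization problem

Fix an odd integer $D\ge\max\{3,I+J\}$. The $n$ variables of the POP are $x=(w,z,t_1,\dots,t_q)$. We embed $\mathbb R[t]$ in $\mathbb R[x]$ by setting
$$t_0=\prod_{l=1}^{D+1}(z-lw).$$
This polynomial is monic in $z$. Hence $\mathbb R[x]$ is a free $\mathbb R[t]$-module with basis $w^az^b$, where $a\ge0$ and $0\le b\le D$.

Put $B_i=w^{D-i}z^i$. For $1\le i\le I$ define
$$C_i=\eta\sum_{j=1}^JA_{ji}(t)B_{I+j}-\begin{cases}w^{D-1}&(i=2),\\0&(i\ne2).\end{cases}$$
Here $\eta>0$ is rational and so small that
$$\eta\sum_j|A_{ji}(0)|(D+1)^D<1\quad\text{for all }i.\tag{7}$$
The objective is $f=w+\sum_{i=1}^IB_i$. The constraint polynomials are
$$g_i^+=B_i+C_i,\qquad g_i^-=\begin{cases}B_1&(i=1),\\B_i-C_i&(i\ge2),\end{cases}\qquad g_i^\circ=(1-|u^i|^2)B_i$$
for $1\le i\le I$, together with
$$h_k=R_0+|x|^{2D}\gamma_k\quad(k=1,2,3),\qquad(\gamma_1,\gamma_2,\gamma_3)=(t_0-1,\ t_1-1,\ -t_0t_1).$$
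The $\gamma_k$ follow the sign pattern of the Jacobi–Prestel example [16, Example 6.3.1], which Waki also uses.

At a point with $z=w$ large and $t_1=\dots=t_q=0$, we have $t=0$, and all $g_i^\pm,g_i^\circ$ are positive by (7). Choose the integer $R_0$ so that the $h_k$ are positive there too. Then the feasible region has nonempty interior. Since $\min_k\gamma_k\le-1/4$ everywhere, the region lies in $\{|x|^{2D}\le4R_0\}$ and is compact.

**Proposition 4.3.** *This POP satisfies (3).*

*Proof.* For $p=\sum c_{ab}(t)w^az^b\ne0$, written in the above basis, let $\delta(p)=\max\{a+b\mid c_{ab}\neq0\}$.

For $1\le l\le D+1$, Hensel's lemma gives a root $\zeta_l\in l+w^{-1}\mathbb R[t_0][[w^{-1}]]$ of
$$\prod_{k=1}^{D+1}(\zeta-k)=t_0w^{-D-1}.$$
The substitution $z=w\zeta_l$ is an $\mathbb R[t]$-algebra homomorphism $\mathbb R[x]\to\mathbb R[t]((w^{-1}))$. Let $o_l(p)$ be the highest exponent of $w$ in the image of $p$. Then $o_l(p)\le\delta(p)$, and the coefficient of $w^{\delta(p)}$ is $\sum_bc_{\delta(p)-b,b}(t)\,l^b$. By the Vandermonde determinant, $\delta(p)=\max_lo_l(p)$.

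We claim that the terms with highest $o_l$ cannot cancel in a sum of terms $p^2g$, where each $g$ is $1$ or a constraint.

- The $g_i^\pm,g_i^\circ$ have $o_l=D$. By (7), their leading coefficients are positive near $t=0$. This excludes cancellation when the highest exponent is odd.
- The polynomials $1,h_1,h_2,h_3$ have $o_l=0,2D,2D,2D$. Their leading coefficients are positive multiples of $1,\gamma_1,\gamma_2,\gamma_3$, whose leading monomials have distinct exponents modulo $2$. After multiplication by squares, equal leading monomials therefore have coefficients of equal sign. This excludes cancellation when the highest exponent is even.

Suppose that $f-\rho\in M$. Since $o_l(f-\rho)\le D$ for all $l$, every nonzero term $p^2g$ of a representation satisfies $2\delta(p)+o_l(g)\le D$. Thus no $h_k$ occurs. The multipliers $\sigma_i^\pm,\sigma_i^\circ$ of $g_i^\pm,g_i^\circ$ are sums of squares in $\mathbb R[t]$, and $\sigma_0$ involves only basis elements with $a+b\le D-1$.

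Put $\varphi_1=\sigma_1^+$ and $\varphi_i=\sigma_i^+-\sigma_i^-$ for $i\ge2$. Comparing the coefficients of $B_1,\dots,B_{I+J}$ gives
$$\sigma_i^++\sigma_i^-+\sigma_i^\circ(1-|u^i|^2)=1,\qquad A\varphi=0.$$
By (5), $\varphi$ solves (6). Lemmas 4.2 (a) and 4.1 (b) give $\varphi_2=0$. What remains of the representation is $w-\rho=\sigma_0$, which is impossible. □

*Proof of Theorem 3.1 (ii).* We have $\deg(f)<2\bar r$, so $k_r\ge1$ for all $r\ge\bar r$. It therefore suffices to treat large $r$. Put
$$\kappa=\Big\lfloor\frac{r-\bar r}{4c_0(D+1)}\Big\rfloor\ge1.$$
Let $\mu_1,\dots,\mu_N$ be those $\mu_i$ with degree at most $\kappa$ in $t$. Counting multiples of $t_1$ gives $N\ge\kappa^{n-1}/(n-1)!$. We show that $k_r\ge N-1$.

Let $U_i$ and $U_i'$ be the spaces of polynomials in $u^i$ of degree at most $2c_0\kappa$ and $2c_0\kappa-1$, respectively. Their elements have degree at most $r-\bar r$ in $x$. Say that a tuple $V$ has property $(*_k)$ if its spaces contain the following elements.

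| Space attached to | contains |
|---|---|
| $f_0=1$ | $1,w,\dots,w^{(D-1)/2}$ |
| $g_1^+$ | $\mu_1,\dots,\mu_{N-k}$ |
| every other $g_i^\pm$ | $U_i$ |
| $g_i^\circ$ | $U_i'$ |

The initial tuple has $(*_0)$. Let $V$ have $(*_k)$ with $k\le N-2$, and let $L$ be admissible for $V$. It is enough to prove that $L(f)=0$ and that the next tuple has $(*_{k+1})$.

Lemma 2.2 in the variable $w$ gives $L(w^a)=0$ for $a\le D-2$. Hence $\sum_{i\le I}L(B_i)=L(f)\le0$. Since $B_1=g_1^-$ and $2B_i=g_i^++g_i^-$ for $i\ge2$, we also have $L(p^2B_i)\ge0$ for $p\in U_i$. Thus $L(B_i)=0$ for all $i\le I$, and $L(f)=0$.

For $p\in U_i'$, the constraint $g_i^\circ$ gives
$$\sum_aL\big((pu^i_a)^2B_i\big)\le L(p^2B_i).$$
By induction on the degree, $L(p^2B_i)=0$ for every monomial $p\in U_i$. A positive semidefinite form with zero diagonal is zero, so $L(pp'B_i)=0$ for all $p,p'\in U_i$.

The required elements for $g_1^-$ and the $g_i^\circ$ therefore survive the step. For $i\ge2$ and $p\in U_i$, the nonnegative numbers $L(p^2g_i^\pm)$ sum to zero. So $U_i$ survives in both spaces, and polarization gives $L(pC_i)=0$.

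Define $\Lambda(p)=L(pg_1^+)=L(pC_1)$ for $p\in U_1$. A solution of (6) satisfies $\sum_i\varphi_iC_i=-\varphi_2w^{D-1}$. If $\varphi_i\in U_i$ for all $i$, it follows that
$$\Lambda(\varphi_1)=-\varphi_2L(w^{D-1}).$$
By Lemma 4.2 (b), $\Lambda$ vanishes at $t_1^2$ and at all $P_\beta,Q_\beta$ of degree at most $2\kappa$. Moreover $\Lambda(t_0t_1)=-L(w^{D-1})$.

The form $\Lambda(pp')$ is positive semidefinite on the span of $\mu_1,\dots,\mu_{N-k}$, and $\mu_1$ lies in its kernel. Lemma 4.1 (a) and induction give
$$\Lambda(\mu_i^2)=\Lambda(\mu_{i'}\mu_{i+1})=0\qquad(2\le i<N-k).$$
So $\mu_1,\dots,\mu_{N-k-1}$ survive. Finally, $N-k\ge2$ gives $\Lambda(\mu_1\mu_2)=0$. Hence $L(w^{D-1})=0$, and $1,w,\dots,w^{(D-1)/2}$ survive as well. This proves $(*_{k+1})$. □

## 5. Discussions

**5.1. Test problems.** One POP from Section 4 generates a weakly infeasible SDP at every order. Its matrices have size $\Theta(r^n)$, and it needs $\Theta(r^{n-1})$ steps. The lower bound allows arbitrary admissible functionals, so it applies to facial reduction in exact arithmetic with the best choice at each step. By Theorem 3.1 (i), no other fixed POP in $n$ variables satisfying (3) has a faster order of growth.

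**5.2. The constants.** The constant $C$ depends on a resolution of singularities and on the polynomial $h$ of Appendix A. We do not bound it in terms of $n$, $m$ and the degrees. In particular, Theorem 3.1 (i) makes no claim about families in which the POP changes with $r$.

## Appendix A. A proof of Lemma 3.3

We use three known results.

**(F1)** [16, Chapter 5; 11, Chapter 5] Let $S$ be maximal among the quadratic modules of a commutative $\mathbb R$-algebra $\mathcal R$ that omit $-1$. Then $\mathfrak p=S\cap-S$ is a prime ideal, and $S$ is the preimage of the nonnegative elements of a semiordering of $F=\operatorname{Frac}(\mathcal R/\mathfrak p)$. A semiordering is a total order of the additive group with $1>0$, in which multiplication by nonzero squares preserves positivity. The elements bounded in absolute value by an integer form a valuation ring $O$, whose maximal ideal consists of the infinitesimals.

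**(F2)** [3] Every nonempty Zariski open set $U\subseteq\mathbb A^n_{\mathbb R}$ is a dense open subset of a smooth projective variety $X$ such that $X\setminus U$ is a simple normal crossings divisor and the inclusion $U\subset\mathbb P^n$ extends to a morphism $\pi:X\to\mathbb P^n$.

**(F3)** [8, Section 1.2] For line bundles $\mathcal F,\mathcal L$ on a projective variety $Y$, we have $\dim H^0(Y,\mathcal F\otimes\mathcal L^{\otimes r})=O(r^{\dim Y})$.

Put $G=f_0f_1\cdots f_m$, $\mathcal R=\mathbb R[x][1/G]$ and $U=\operatorname{Spec}\mathcal R$, and take $X$ as in (F2). Each irreducible component of $X\setminus U$ defines a valuation, the order of vanishing along it. Let $\mathcal V$ consist of those that are stable, and put
$$\mathcal I=\{p\in\mathbb R[x]\mid v(p)>0\text{ for all }v\in\mathcal V\}.$$
This space is closed under multiplication. Let $M'$ be the quadratic module generated by the $f_j$ in $\mathcal R$, and let $\Sigma'$ be the sums of squares of $\mathcal R$.

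**Step 1.** *For $P\in1+\mathcal I$ there are $N>0$ and $\sigma\in\Sigma'$ with $\sigma(N-P)\in1+M'$.*

Suppose not. Then the increasing union of the quadratic modules $M'+\Sigma'\cdot(P-N)$ omits $-1$. Enlarge it to a maximal one $S$, and use the notation of (F1). In $F$ we have $f_j>0$ for all $j$, and $P\notin O$.

The ring $O$ contains $\mathbb R$, and $F$ has finite transcendence degree over $\mathbb R$. So $O$ has finite positive rank and lies in a valuation ring $O'$ of rank one. Let $\omega$ be the valuation of $O'$. Elements with $\omega>0$ lie between $-1$ and $1$, and positive elements with $\omega<0$ exceed $1$. We claim that
$$a>0,\quad\omega(\theta)>0\quad\Longrightarrow\quad a(1+\theta)>0.\tag{8}$$
Choose $c\neq0$ with $\omega(c^2)>\omega(a)$. Since $\omega$ has rank one, a truncation $s$ of the binomial series for $\sqrt{1+\theta}$ satisfies $\omega(s)=0$ and $\omega(a(1+\theta-s^2))>\omega(c^2)$. Then $as^2/c^2>1$ and $a(1+\theta-s^2)/c^2>-1$. Adding these proves (8).

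As $X$ is proper, $\operatorname{Spec}F\to U$ extends to $\operatorname{Spec}O'\to X$. Let $\xi$ be the image of the closed point. We obtain a local homomorphism $\mathcal O_{X,\xi}\to O'$.

Suppose that $\xi\in U$. Then $\mathcal R$ maps into $O'$. Let $\mathfrak q\subset\mathcal R$ be the ideal of elements with $\omega>0$. The quadratic module $S+\mathfrak q$ omits $-1$, so $\mathfrak q\subseteq\mathfrak p$ by maximality. All nonzero elements of $\mathcal R/\mathfrak p$ are then units of $O'$, which gives the contradiction $O'=F$.

Hence $\xi\notin U$. Choose regular parameters $y_1,\dots,y_d$ of $\mathcal O_{X,\xi}$ such that $y_1,\dots,y_e$ define the boundary components through $\xi$, where $e\ge1$. The latter parameters have nonzero images in $F$, because $\operatorname{Spec}F$ maps into $U$. Each $f_j$ is a unit on $U$. So $f_j=\varepsilon_jy^{\alpha_j}$, with $\varepsilon_j$ a unit of $\mathcal O_{X,\xi}$ and $\alpha_j\in\mathbb Z^e\times\{0\}^{d-e}$.

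We show that $v=\operatorname{ord}_{y_1}$ is stable. Take orders of vanishing along $y_1,\dots,y_d$ successively. This gives a valuation $\nu$ of $\mathbb R(x)$ with values in lexicographically ordered $\mathbb Z^d$. It satisfies $\nu(y_i)=e_i$, its first coordinate is $v$, and its ring dominates $\mathcal O_{X,\xi}$ with the same residue field.

If $v$ were not stable, the terms of least $\nu$-value in some sum $\sum_kp_k^2f_{j(k)}$ would cancel. Keep only these terms. Their exponents $\alpha_{j(k)}$ are congruent modulo $2$. Lifting the leading coefficients of the $p_k$ to units $c_k$ of $\mathcal O_{X,\xi}$, we find that $\sum_kc_k^2\varepsilon_{j(k)}$ lies in the maximal ideal.

Let $a_k\in F$ be the image of $c_k^2\varepsilon_{j(k)}y^{\alpha_{j(1)}}$. It is a nonzero square times $f_{j(k)}$, so $a_k>0$. Also $\sum_ka_k=\theta a_1$ with $\omega(\theta)>0$. Thus $(1-\theta)a_1+\sum_{k>1}a_k=0$, contrary to (8).

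Therefore $v\in\mathcal V$. By symmetry the same holds for every boundary component through $\xi$. The polynomial $P-1\in\mathcal I$ is regular on $U$ and vanishes along all these components, so it lies in the maximal ideal of $\mathcal O_{X,\xi}$. Hence $\omega(P-1)>0$ and $P\in O$, a contradiction.

**Step 2.** *If $0\ne h\in G\,\mathbb R[x]$ and $h,hx_1,\dots,hx_n\in\mathcal I$, then $h\mathcal I\subseteq H$.*

Let $g\in\mathcal I$, and put
$$\mathcal B=\mathbb R[h,hx_1,\dots,hx_n,g],\qquad P=1+h^2+\sum_i(hx_i)^2+g^2.$$
Write $a\preceq b$ for $b-a\in M$. This relation is preserved under multiplication by sums of squares, such as $P$.

We have $\mathcal R\subseteq\mathcal B[1/h]$. Apply Step 1 and clear denominators. This gives a power of two $e$ and a sum of squares $\tau$ in $\mathcal B$ with
$$h^{2e}+\tau P\preceq N\tau.$$
In particular $\tau P\preceq N\tau$ and $h^{2e}\preceq N\tau$. It follows that $h^{2e}P^k\preceq N^{k+1}\tau$ for all $k$.

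If $a$ is a monomial of degree at most $\ell$ in the generators of $\mathcal B$, then $a^2\preceq P^\ell$ and $\pm2a\preceq1+a^2$. Hence $\tau\preceq cP^\ell$ for some $c>0$ and $\ell\ge e$.

Put $\psi=h^{2e}P^\ell$. Taking $k=2\ell$ gives $\psi^2\preceq c'\psi$, where $c'=cN^{2\ell+1}$. Combining this with $2c'\psi-c'^2\preceq\psi^2$ gives $\psi\preceq c'$. Thus $(hg)^{2e}\preceq\psi\preceq c'$. Since $2e$ is a power of two, repeated use of $\pm2a\preceq1+a^2$ shows that $hg\in H$.

**Step 3.** *The choice of $\mathcal J$.*

For a nonzero polynomial $h$ and an integer $c$, put
$$\mathcal J(h,c)=\{p\in h\,\mathbb R[x]\mid v(p)\ge c\text{ for all }v\in\mathcal V\}.$$
Choose $c_1>0$ with $c_1+v(x_i)>0$ for all $i$ and all $v\in\mathcal V$. If $\mathcal J(G,c_1)=\{0\}$, take $\mathcal J=\mathcal J(G,c_1)$, and (a) is trivial.

Otherwise choose $0\ne h\in\mathcal J(G,c_1)$, to which Step 2 applies. Take $\mathcal J=\mathcal J(h,c)$, where $2c+v(f_j)>v(h)$ for all $j$ and all $v\in\mathcal V$. For $p\in\mathcal J$ we then have $p^2f_j\in h\mathcal I\subseteq H$, which is (a).

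It remains to prove (b) for any space $\mathcal J(h,c)$. Divisibility by $h$ imposes $O(r^{n-1})$ linear conditions on $\mathbb R_r[x]$. So it suffices to bound, for fixed $v\in\mathcal V$ and $-b\le s<c$, the dimension of
$$\{p\in\mathbb R_r[x]\mid v(p)\ge s\}\big/\{p\in\mathbb R_r[x]\mid v(p)>s\}.$$
Let $Y$ be the component defining $v$. Let $E$ be the pullback under $\pi$ of the hyperplane at infinity, with its $Y$-component deleted. The numerator consists of sections of $\mathcal O_X(rE-sY)$. Restriction to $Y$ embeds the quotient in $H^0(Y,\mathcal O_X(rE-sY)|_Y)$. As $\dim Y=n-1$, (F3) gives the bound $O(r^{n-1})$. □

## Appendix B. A proof of Lemma 4.2

The pairs $(\beta,\beta^+)$ fall into $q$ families. For $1\le j\le q$, the $j$-th family is parametrized by $\alpha\in\mathbb N^j$:
$$\beta=b_j+\sum_{i<j}\alpha_ie_i+\alpha_je_j,\qquad\beta^+=b_j'+\sum_{i<j}\alpha_ie_i+\alpha_je_q.$$
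Here $(b_1,b_1')=(e_1,e_1+e_q)$, and $(b_j,b_j')=(e_1+e_j,e_1+e_{j-1})$ for $j\ge2$. This is the successor rule of the graded lexicographic order, translated by $e_1$.

On one family, each of $P_\beta$ and $Q_\beta$ has the form $a\,y^\alpha-a'\,y'^\alpha$. Here $a,a'$ are fixed monomials. Each of $y,y'$ is a $j$-tuple of quadratic monomials in pairwise disjoint sets of variables. Hence $Z$ is the sum of $\mathbb Rt_1^2$ and $2q$ spaces of the form
$$\{a\,\psi(y)-a'\,\psi(y')\mid\psi\in\mathbb R[t_1,\dots,t_j]\}.$$

We express $\psi(y)$ through equations of type (6), using two operations. Let $\psi\in\mathbb R[T]$ be an unknown, where $T$ is a proper subset of the variables.

1. Let $t_a\in T$, $t_b\notin T$ and $k\in\{1,2\}$. Introduce unknowns $\psi'\in\mathbb R[(T\setminus\{t_a\})\cup\{t_b\}]$ and $\chi\in\mathbb R[t]$. The equation $\psi-\psi'=(t_a-t_b^k)\chi$ is solvable for $\chi$ exactly when $\psi'$ is obtained from $\psi$ by substituting $t_b^k$ for $t_a$.

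2. Let $u$ be a frame such that $T$ consists of one variable from each member of $u$. Introduce unknowns $\psi'\in\mathbb R[u]$ and $\chi_b\in\mathbb R[t]$. The equation $\psi-\psi'=\sum_{t_b\notin T}(t_b-1)\chi_b$ is solvable for the $\chi_b$ exactly when $\psi'$ is obtained by replacing each variable in $T$ by the corresponding member of $u$.

Since $j\le q$ and there are $q+1$ variables, an unused variable is always available. Repeating the first operation therefore realizes any injective renaming of the $j$ variables, and can also replace any of them by its square. Then apply the second operation, with $u$ the tuple of radicals of the monomials in $y$. The resulting unknown is forced to equal $\psi(y)$. Each operation at most doubles the degree, and the auxiliary unknowns can be chosen within the same bound.

Do this for $y$ and $y'$ in each of the $2q$ spaces, with one unknown $\psi$ per space. Finally, add unknowns $\varphi_1\in\mathbb R[t]$ and $\varphi_2,\varphi_3\in\mathbb R$, and the equation
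$$\varphi_1=\varphi_2t_0t_1+\varphi_3t_1^2+\sum\big(a\,\psi(y)-a'\,\psi(y')\big).$$
This gives (a). For (b), choose at most one $\psi$ to be a suitable monomial and set the others to zero. The number of operations is fixed, so all degrees are bounded by a constant multiple of $\deg(\varphi_1)$. □

## References

[1] R. Berr and T. Wörmann. Positive polynomials on compact sets. *Manuscripta Mathematica*, 104, 2001.

[2] J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society*, 30, 1981.

[3] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. *Annals of Mathematics*, 79, 1964.

[4] H. Hu. On the singularity degree of Shor relaxations for 0-1 programs. arXiv:2607.12476, 2026.

[5] H. Hu. Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs. arXiv:2608.29945, 2026.

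[6] T. Jacobi and A. Prestel. Distinguished representations of strictly positive polynomials. *Journal für die reine und angewandte Mathematik*, 532, 2001.

[7] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11, 2001.

[8] R. Lazarsfeld. *Positivity in Algebraic Geometry I*. Springer, 2004.

[9] M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Mathematical Programming*, 167, 2018.

[10] B. F. Lourenço, M. Muramatsu, and T. Tsuchiya. A structural geometrical analysis of weakly infeasible SDPs. *Journal of the Operations Research Society of Japan*, 59, 2016.

[11] M. Marshall. *Positive Polynomials and Sums of Squares*. AMS, 2008.

[12] T. Netzer. Stability of quadratic modules. *Manuscripta Mathematica*, 129, 2009.

[13] G. Pataki and A. Touzov. An echelon form of weakly infeasible semidefinite programs and bad projections of the psd cone. arXiv:2110.11437, 2021.

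[14] F. Permenter and P. Parrilo. Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. *Mathematical Programming*, 171, 2018.

[15] D. Plaumann and C. Scheiderer. The ring of bounded polynomials on a semi-algebraic set. *Transactions of the AMS*, 364, 2012.

[16] A. Prestel and C. N. Delzell. *Positive Polynomials*. Springer, 2001.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] M. Schweighofer. Iterated rings of bounded elements and generalizations of Schmüdgen's Positivstellensatz. *Journal für die reine und angewandte Mathematik*, 554, 2003. Erratum: arXiv:math/0510675.

[19] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10, 2000.

[20] H. Waki. How to generate weakly infeasible semidefinite programs via Lasserre's relaxations for polynomial optimization. *Optimization Letters*, 6, 2012. Numbering follows report CS-11-01, The University of Electro-Communications, 2011.

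[21] H. Waki and M. Muramatsu. Facial reduction algorithms for conic optimization problems. *Journal of Optimization Theory and Applications*, 158, 2013.
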